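# The Complexity of Non-Elementary Column Generation for Pickup and Delivery with Minimum and Maximum Ride Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column-generation algorithms for pickup and delivery with time windows can enforce minimum ride times, maximum ride times, both, or neither in their subproblem. They usually allow a route to serve a request repeatedly. We determine the complexity of these four non-elementary subproblems and of the corresponding LP bounds without cutting planes, for binary-encoded data and positive travel times. Suppose that at most $k$ requests fit into a vehicle. Without ride times, both problems are NP-complete for every fixed $k$. With maximum ride times only, they are NP-complete for $k\le2$ and PSPACE-complete for $k\ge3$. With minimum ride times, alone or together with maximum ride times, they are NP-complete for $k=1$ and PSPACE-complete for $k\ge2$. If $k$ is unrestricted, all four variants are PSPACE-complete. Unless NP = PSPACE, computing the root bound exactly is thus harder than solving the routing problem that it bounds. The subproblem with minimum ride times and $k=2$ remains PSPACE-complete for Manhattan distances in the plane.

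*Key words:* pickup and delivery, ride-time constraints, column generation, non-elementary routes, computational complexity

## 1. Introduction

In pickup-and-delivery problems, vehicles carry goods or people from given origins to given destinations. The *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD) of Gschwind (2014) bounds the time between each pickup and its delivery from below and from above. Gschwind compares four column-generation approaches. Their subproblems $SP$, $SP^{max}$, $SP_{min}$, and $SP^{max}_{min}$ enforce no ride times, maximum ride times, minimum ride times, and both types, respectively. The first goes back to Dumas *et al.* (1991), and the second is the dial-a-ride subproblem of Gschwind and Irnich (2015).

The comparison rests on the premise that ride times make the subproblem harder. Existing complexity results cannot express this. Elementary pricing is already strongly NP-hard for simpler routing problems (Dror, 1994; Spliet, 2023), and so is ruled out as a source of distinctions: all four elementary subproblems lie in NP. Computing the set-partitioning bound is also known to be NP-hard (Dollevoet *et al.*, 2020), while a given VRPTWTSPD route can be checked efficiently (Gschwind, 2019).

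However, the subproblems that Gschwind actually solves are *non-elementary*: a delivered request may be picked up again. This relaxation is a standard means of making pricing easier (Desrochers *et al.*, 1992). We ask how hard the four relaxed subproblems are, and whether each type of ride time changes the answer. To our knowledge, this has not been studied.

The contributions of this paper are threefold. First, we classify all four subproblems for every bound on the number of requests on board. Minimum ride times cause a jump from NP to PSPACE at two requests, maximum ride times cause it at three, and without ride times it occurs at no fixed number. Minimum ride times are thus the first to become hard, although they have the simpler labeling algorithm. Second, we obtain the same classification for the LP bounds. Third, we show that the hardness of $SP_{min}$ persists in the plane.

Our reductions with ride times start from the theorem of Fearnley and Jurdziński (2015) on bounded one-counter automata. Storing a counter as the difference of two clocks is an idea of Haase *et al.* (2012). Here, only one type of ride-time bound is available, all arcs may be used, and requests may be skipped, so the costs must enforce the simulation. Our reduction for large capacities uses requests much as Ani *et al.* (2020) use self-closing doors. A related PSPACE-completeness result concerns cyclic routing with revisit deadlines at arbitrarily many targets (Ho and Ouaknine, 2015). For $SP^{max}$ with two requests on board, we adapt the argument by which Eisenbrand and Shmonin (2006) place cutting stock in NP.

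Section 2 defines the problems and states the classification. Section 3 provides tools common to all variants. Section 4 treats the four subproblems, and Section 5 concludes. The proofs are in the Appendix.

## 2. Problem definition and column-generation formulations

### 2.1. Routes and schedules

There are $n$ requests. Request $i$ has a pickup node $i^+$, a delivery node $i^-$, a demand $d_i>0$, and ride-time bounds $\underline L_i\le\overline L_i$. These nodes and the depots $o$ and $\bar o$ form a digraph $G=(N,A)$ in which no arc enters $o$ or leaves $\bar o$. We call $G$ *complete* if it has all other arcs between distinct nodes.

Arcs have non-negative costs and positive travel times, both satisfying the triangle inequality. Service durations are absorbed into travel and ride times. Every node $v$ has a finite time window $[a_v,b_v]$. The *horizon* is $[a_o,b_{\bar o}]$, and $\Theta$ is its length. All data are rational and encoded in binary.

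A *route* is a walk from $o$ to $\bar o$. It may pick up a request only if that request is not *open* (on board), and may deliver it only if it is open. The load never exceeds the capacity $C$, and no request is open at $\bar o$. A route is *feasible* if its visits can be given service times $\tau$ that respect the travel times, the windows, and the ride-time bounds enforced by the subproblem. Waiting is allowed. A ride time runs from a pickup to the next delivery of the same request.

An instance has *occupancy at most $k$* if no $k+1$ requests fit into the vehicle together. For unit demands, this holds with $k=C$.

### 2.2. Pricing problem and LP bound

Let $\Omega$ be the finite set of feasible routes of a subproblem. Route $r$ has cost $c_r$ and serves request $i$ exactly $a_{ir}$ times. For a fleet $K$, the LP bound before cuts are added is

$$z=\min\Big\{\sum_{r\in\Omega}c_r\lambda_r:\ \sum_{r\in\Omega}a_{ir}\lambda_r=1\ \ \forall i,\quad \sum_{r\in\Omega}\lambda_r=|K|,\quad \lambda\ge0\Big\}.\tag{1}$$

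Dual prices $\pi_i$ and $\mu$ define the reduced costs $\tilde c_r=c_r-\sum_i a_{ir}\pi_i-\mu$. We study two decision problems.

- **PRICING:** Given an instance and $(\pi,\mu)$, is $\tilde c_r<0$ for some $r\in\Omega$?
- **BOUND:** Given an instance and a number $Z$, is $z<Z$?

**Theorem 1.** *PRICING and BOUND are both complete for the classes in Table 1. All hardness results hold for complete graphs and unit demands. The PSPACE-hardness results hold even if costs equal travel times and all these (asymmetric) values lie in $[3/4,3/2]$.*

| Occupancy at most | $1$ | $2$ | fixed $k\ge3$ | unrestricted |
|---|---|---|---|---|
| $SP$ | NP | NP | NP | PSPACE |
| $SP^{max}$ | NP | NP | PSPACE | PSPACE |
| $SP_{min}$ | NP | PSPACE | PSPACE | PSPACE |
| $SP^{max}_{min}$ | NP | PSPACE | PSPACE | PSPACE |

Table 1: Complexity of PRICING and BOUND with non-elementary routes.

The decision version of the VRPTWTSPD itself is in NP, because an integer solution serves each request once. So is the threshold problem for mixed-integer linear programs. Hence, unless NP = PSPACE, in the PSPACE-complete cases no mixed-integer program constructible in polynomial time has $z$, or the minimum reduced cost, as its optimal value.

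## 3. Certificates and reductions

### 3.1. Route profiles

A route can be exponentially long. Its *profile*, the vector counting how often it uses each arc, has polynomial size and determines its column in (1).

**Lemma 1.** *PRICING and BOUND are in PSPACE for all four subproblems. They are in NP for every class of instances for which the profiles of feasible routes can be recognized in NP.*

Profiles are easy to certify if all time constraints concern single nodes or single arcs.

**Lemma 2.** *Let $\Gamma$ be a digraph with an integer window at each vertex and an interval of allowed positive integer durations on each arc. It is in NP to decide whether $\Gamma$ has a timed walk with prescribed end vertices, start and end times, and arc counts.*

### 3.2. Prize instances

Our PSPACE-hardness proofs use an intermediate problem. A *prize instance* consists of unit-demand requests with integer time data and integer prizes $p_i$, a capacity $C\ge2$, and a set of *admissible* arcs, each with travel time 1. Both depot windows equal the horizon. The question is whether some feasible route on admissible arcs has positive total prize, where $p_i$ is collected at every service of $i$. We require three properties.

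- **(P1)** For some request $s$, the arc $(o,s^+)$ is the only admissible arc leaving $o$ and the only one entering $s^+$.
- **(P2)** Either $p_i\le0$ for all $i\ne s$, or $C=2$ and no arc $(i^+,i^-)$ is admissible.
- **(P3)** Each request has a pickup time and a delivery time in $[a_o+3,\,b_{\bar o}-2]$ that are at least 3 apart and satisfy its windows and ride-time bounds.

**Lemma 3.** *The question for prize instances reduces in polynomial time to PRICING and to BOUND, with the same subproblem and capacity. The resulting graph is complete, demands are 1, and costs equal travel times and lie in $[3/4,3/2]$. All added nodes have the horizon as their window.*

The reduction to BOUND needs care because the right-hand side of (1) is fixed. We give each request a private route of zero reduced cost from which it can be removed fractionally, and show that these routes do not interfere with the prize instance.

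## 4. Column-generation subproblems

### 4.1. $SP$ – no ride times

Without ride times, a route needs to remember only the time and its open requests. For fixed occupancy, there are polynomially many sets of open requests. For unrestricted occupancy, these sets can store the tape of a machine.

**Proposition 1.** *For $SP$, PRICING and BOUND are NP-hard with unit demands and $C=1$. They are in NP for every fixed occupancy.*

**Proposition 2.** *For $SP$ with unrestricted occupancy, PRICING and BOUND are PSPACE-hard.*

### 4.2. $SP^{max}$ – maximum ride times

Maximum ride times can link overlapping rides into exponentially long chains. With two requests on board, however, one may assume that the vehicle almost never waits during such an overlap. The chain then splits into interchangeable pieces.

**Proposition 3.** *For $SP^{max}$ with occupancy at most two, PRICING and BOUND are in NP.*

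With three requests on board, two chains can run side by side, and their offset can store a number. We use the following form of bounded one-counter reachability.

**COUNTER:** The input is a digraph without loops, edge weights $w_e\in[-B,B]\cap\mathbb Z$, and integers $B\ge1$ and $m\ge3$, all in binary. There are two distinct edges $\alpha,\omega$ of weight 0 such that the tail of $\alpha$ and the head of $\omega$ meet no other edge. Is there a walk $e_1=\alpha,\dots,e_m=\omega$ whose prefix sums $W_q=w_{e_1}+\dots+w_{e_q}$ lie in $[0,B]$ and satisfy $W_m=0$?

**Lemma 4.** *COUNTER is PSPACE-hard.*

We build a prize instance with two *tracks* of requests. The *counter track* has one request per edge, and $e\to e'$ means that $e'$ starts where $e$ ends. The *clock track* has four requests $s,y,\bar y,f$, with $s\to y$, $y\to\bar y$, $\bar y\to y$, $y\to f$, and $\bar y\to f$. Let $H=B+4$. Each request has a length:

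$$\ell_i=H\ \text{ on the clock track},\qquad \ell_\alpha=H+1,\qquad \ell_\omega=H-1,\qquad \ell_e=H+w_e\ \text{ otherwise}.$$

For $i\to j$, the *handover* $\langle i,j\rangle$ is a sequence of two nodes that replaces $i$ by $j$ on board. Table 2 specifies it, together with the remaining data. The admissible arcs are:

1. $(o,s^+)$, $(s^+,\alpha^+)$, $(f^-,\omega^-)$, and $(\omega^-,\bar o)$;
2. the arc inside each handover;
3. the arcs from the last node of a handover to the first node of any handover on the other track;
4. the arcs from $\alpha^+$ to the first node of a clock handover, and from the last node of a counter handover to $f^-$.

| | $SP^{max}$ | $SP_{min}$ |
|---|---|---|
| Handover $\langle i,j\rangle$ | $(j^+,i^-)$ | $(i^-,j^+)$ |
| Capacity | $3$ | $2$ |
| Ride-time bound | $\overline L_i=\ell_i+1$ | $\underline L_i=\ell_i-1$ |
| Prize of $i\ne s$ | $-\ell_i$ | $\ell_i$ |
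| Prize of $s$ | $-\ell_s+2mH+1$ | $\ell_s-2mH+1$ |
| Horizon | $[-3,\,mH+4]$ | $[0,\,mH+2]$ |
| Fixed times of $s^+,\alpha^+,f^-,\omega^-$ | $0,\ 1,\ mH+1,\ mH+2$ | none |

Table 2: The two prize instances. All other windows equal the horizon.

A positive prize forces every ride to meet its bound exactly. The offset between the tracks then follows the counter, and the alternation of the handovers keeps the counter in $[0,B]$.

**Proposition 4.** *For $SP^{max}$ with unit demands and $C=3$, PRICING and BOUND are PSPACE-hard.*

### 4.3. $SP_{min}$ – minimum ride times

With minimum ride times, a handover can deliver before it picks up. The second column of Table 2 therefore needs one unit of capacity less.

**Proposition 5.** *For $SP_{min}$ with unit demands and $C=2$, PRICING and BOUND are PSPACE-hard, even if all nodes have the same time window.*

For PRICING, geometry can replace the freely chosen arcs.

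**Proposition 6.** *For $SP_{min}$ with demands in $\{1,2\}$ and occupancy at most two, PRICING is PSPACE-hard even if the nodes are integer points in the plane and costs and travel times are Manhattan distances.*

### 4.4. $SP^{max}_{min}$ – both types of ride times

This subproblem inherits all the preceding hardness results. Only one case remains.

**Proposition 7.** *For $SP^{max}_{min}$ with occupancy at most one, PRICING and BOUND are in NP.*

Ride-time bounds can be made non-binding, and the occupancy classes are nested. Theorem 1 therefore follows from Lemma 1 and Propositions 1–5 and 7.

## 5. Conclusion

We determined the complexity of the four non-elementary subproblems of the VRPTWTSPD and of their LP bounds. At small fixed occupancy, ride times raise the complexity from NP to PSPACE. The threshold is two requests for minimum ride times and three for maximum ride times. In these cases, unless NP = PSPACE, dropping elementarity makes exact pricing harder in the worst case.

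The results concern exact answers and binary-encoded times. For fixed occupancy, storing the pickup times of the open requests gives a pseudo-polynomial pricing algorithm. There is thus no conflict with the good performance observed on benchmarks with short horizons. We have not determined the complexity of BOUND for planar instances or after cutting planes are added.

## Appendix

### A. Proofs

In the membership proofs, we scale all time data to integers. A schedule solves a system of difference constraints, so every feasible route has an integer schedule. It uses at most $\Theta$ arcs.

The points $a_v$ and $b_v+1$ divide the integers into intervals called *phases*. Each phase is contained in or disjoint from each window. Since time increases along a timed walk, the number of its arcs that join different phases is at most twice the number of windows.

**Proof of Lemma 1:** Guess a timed route node by node. Store only the current node and time, the pickup times of the open requests, and the arc counts. This recognizes profiles in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem.

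For PRICING, it suffices to guess and check one profile. For BOUND, a basic optimal solution of (1) uses at most $n+1$ routes, and its weights have polynomial size. Guess these profiles and weights, and check them. ∎

**Proof of Lemma 2:** Split the walk at the arcs joining different phases. The certificate lists these arcs and, for each remaining segment, its end vertices, start and end times, and arc counts. The verifier checks the listed arcs and the total counts directly. For each segment, it checks three conditions:

- The counts describe an Euler trail between the end vertices.
- Both times lie in the window of every vertex used.
- The elapsed time lies between the sums of the smallest and of the largest allowed durations.

The given walk passes these tests. Conversely, any such Euler trail can be given durations with the required sum, and all its times then lie in the windows. ∎

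**Proof of Lemma 3:** For each original request $i$, add two unit-demand requests $i'$ and $i''$ with non-binding windows and ride times. Define the routes

$$R_i=(o,\,i'^+,\,i^+,\,i'^-,\,i''^+,\,i^-,\,i''^-,\,\bar o),\qquad R_i^0=(o,\,i'^+,\,i'^-,\,i''^+,\,i''^-,\,\bar o).$$

Call an arc *short* if it is admissible, lies on one of these routes, or equals $(o,\bar o)$. Let $\delta=1/(4\Theta(1+\max_i|p_i|))$. Arc $(i'^+,i^+)$ has cost and travel time $1+\delta p_i$. Every other short arc has value 1, and every remaining arc has value $3/2$. All values lie in $[3/4,3/2]$, so the triangle inequality holds. By (P3), $R_i$ and $R_i^0$ are feasible.

Set $\pi_i=2+\delta p_i$, $\pi_{i'}=\pi_{i''}=2$, and $\mu=1$. A route with $q$ services has $2q+1$ arcs. Hence

$$\tilde c_r=\tfrac12\,(\text{number of arcs of } r \text{ that are not short})-\delta P_r,$$

where $P_r$ sums $p_i$ over the visits to original pickups $i^+$ that do not come directly from $i'^+$. The routes $R_i$, $R_i^0$, and $(o,\bar o)$ have reduced cost 0. A feasible route has at most $\Theta$ services, so $|\delta P_r|\le1/4$. A route of negative reduced cost therefore uses only short arcs.

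Consider a route on short arcs that starts with $(o,i'^+)$. If $p_j\le0$ for all $j\ne s$, then $P_r\le0$, because by (P1) this route can enter $s^+$ only from $s'^+$.

In the other case of (P2), we have $C=2$, and the route is $R_i$ or $R_i^0$. To see this, note that if it skips $i^+$, the short arcs force $R_i^0$. If it visits $i^+$, the vehicle is full, and the route must continue with $i'^-$ and $i''^+$. Going to $i''^-$ next would force it to reach $\bar o$ with $i$ open, so it goes to $i^-$. The only way to leave $R_i$ now is to visit an original pickup $j^+$. The vehicle is then full, and neither $(j^+,j^-)$ nor $(j^+,i''^-)$ is short. This is a dead end.

Thus a route of negative reduced cost starts with $(o,s^+)$. It cannot visit an added node: the first one would be a pickup, but short arcs enter $i'^+$ only from $o$ and $i''^+$ only from $i'^-$. It therefore uses only admissible arcs. Every route on admissible arcs has reduced cost $-\delta$ times its prize. This proves the reduction to PRICING.

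For BOUND, let $|K|$ be the number of original requests plus one. Let $Z$ be the sum of all request prices plus $|K|\mu$. Every feasible solution of (1) has cost

$$Z+\sum_r\tilde c_r\lambda_r.\tag{2}$$

If no route has negative reduced cost, then $z\ge Z$. Otherwise, let $r$ be such a route. Start from the solution with weight 1 on each $R_i$ and on $(o,\bar o)$. Move weight $\varepsilon$ from $(o,\bar o)$ to $r$, and weight $\varepsilon a_{ir}$ from each $R_i$ to $R_i^0$. For small $\varepsilon>0$, the result is feasible and costs $Z+\varepsilon\tilde c_r<Z$. ∎

**Proof of Proposition 1:** For membership, apply Lemmas 1 and 2 to the digraph of pairs (node, set of open requests). It has polynomial size for fixed occupancy. An arc may have any duration that is at least its travel time.

For hardness, take positive integers $w_1,\dots,w_m\le B$. It is NP-complete to decide whether $B$ is a non-negative integer combination of them (Lueker, 1975). Create *items* $i=1,\dots,m$ of size $w_i$, requests $g_i$ of size $B+1-w_i$, and a request $g_0$ of size 1. Demands and capacity are 1, and the graph is complete.

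The travel time of an arc entering a node of a request is the size of that request. Arcs entering $\bar o$ take time 1. The horizon is $[0,2B+3]$, so a route can serve a total size of at most $B+1$. The deadline of $g_i^+$, $0\le i\le m$, equals the size of $g_i$, so this pickup can only come first. All other windows equal the horizon.

Every arc costs $B+1$ plus a surcharge. For each item $j$, the surcharge is $B+1$ on $(o,j^+)$, $w_i$ on $(g_i^-,j^+)$ for $i\ge1$, and $B-1$ on $(g_0^-,j^+)$. All other surcharges are 0. Both triangle inequalities hold.

Set $\mu=B+1$, $\pi_{g_i}=2\mu$, and $\pi_j=2\mu+w_j$. The reduced cost of a route is its surcharge minus the total size of its items. It is negative exactly if the route serves $g_0$ followed by items of total size $B$. This proves hardness of PRICING.

For BOUND, take $|K|=m+1$ and define $Z$ as in (2). The routes serving $(g_0)$ and $(g_i,i)$ for $i\ge1$ form a solution with zero reduced costs. If $\tilde c_r<0$, move weight $\varepsilon$ from $(g_0)$ to $r$, and weight $\varepsilon a_{ir}$ from $(g_i,i)$ to $(g_i)$. By (2), $z<Z$ holds exactly if such a route $r$ exists. ∎

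**Proof of Proposition 2:** Acceptance by a linear bounded automaton is PSPACE-complete (Garey and Johnson, 1979). Create a *tape request* $(j,a)$ for each cell $j$ and symbol $a$. It will be open when cell $j$ holds $a$.

Build a digraph whose edges $e$ are labeled with nodes $\operatorname{op}(e)$ of tape requests. An initial path picks up the input. There is a vertex for each pair of a machine state and a head position. A transition that overwrites $a$ by $a'$ in cell $j$ is a path of two edges labeled $(j,a)^-$ and $(j,a')^+$. From each accepting vertex, a final part passes through all cells $j$, with one parallel edge $(j,a)^-$ for each symbol $a$. The machine accepts exactly if some walk from the initial to the final vertex has labels that respect pairing and leave no request open.

Create one more request for each edge, and let $s$ be the first edge of the initial path. The admissible arcs are:

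- $(o,s^+)$;
- $(e^+,\operatorname{op}(e))$ and $(\operatorname{op}(e),e^-)$ for every edge $e$;
- $(e^-,e'^+)$ for consecutive edges $e,e'$;
- $(e^-,\bar o)$ for edges $e$ entering the final vertex.

At a tape node, exactly one edge request is open, so the route must return to its delivery. Routes on admissible arcs thus correspond exactly to the walks above.

With $V$ vertices and $\nu$ tape requests, a shortest such walk has at most $V2^\nu$ edges. Take $[0,3V2^\nu+8]$ as the window of every node, and let $C$ be the number of requests. Set $p_s=1$ and all other prizes to 0. Properties (P1)–(P3) hold, and Lemma 3 applies. ∎

**Proof of Proposition 3:** By Lemma 1, it suffices to certify profiles. Fix a feasible route with an integer schedule. Call any of its arcs $(j^+,i^-)$ with $j\ne i$ a handover. If both ends of a handover lie in one phase, postpone the pickup until there is no waiting on this arc. The pickup stays in its phase, the ride of $j$ gets shorter, and no other ride changes.

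*Pieces.* Cut the route at every visit after which the vehicle is empty, at every pickup by an empty vehicle, and at the head of every handover. At most one request is open after a cut. The *state* at a cut consists of the node, the open request if there is one, and the time $\theta$ since its pickup. We set $\theta=0$ if the vehicle is empty. Except after the $O(n)$ handovers that join different phases, $\theta$ is 0 or the travel time of the handover. The set $S$ of states that occur thus has size $O(n^2)$. The certificate lists it.

From a state with an empty vehicle, the next cut is one arc away. From a state at node $v$ with open request $i$, the occupancy bound forces the path to the next cut to have one of the forms

$$(v,\,j_1^+,j_1^-,\dots,j_q^+,j_q^-,\,i^-)\qquad\text{or}\qquad(v,\,j_1^+,j_1^-,\dots,j_q^+,j_q^-,\,j^+,\,i^-),$$

where $q\ge0$ and all requests picked up differ from $i$.

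A *piece* is any timed path of these kinds between states of $S$ that respects capacity and travel times. In the two displayed forms, it must also respect the ride-time bounds of $j_1,\dots,j_q$, and $\theta$ plus its duration must be at most $\overline L_i$. In the second form, the duration of the last arc must be the value $\theta$ of the final state. Any concatenation of pieces with matching states satisfies all constraints except possibly the windows.

The *type* of a piece is the vector formed by its arc counts, its duration, and the unit vector in $\mathbb Z^{S\times S}$ of its initial and final states. Once the type is given, the ride time of $i$ can be checked directly, and all other time constraints concern single arcs. Lemma 2 therefore certifies that a piece of a given type exists. For a given start time, it can also certify that the piece meets the windows.

*The certificate.* The route consists of $O(n)$ pieces that meet several phases and $O(n)$ *runs* of consecutive pieces within one phase. The certificate lists these parts in order, with matching states and times at their ends. Pieces of the first kind are certified individually, including their windows.

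For the runs, we use Theorem 1 of Eisenbrand and Shmonin (2006). If $X\subset\mathbb Z^D$ is finite and its entries have absolute value at most $\Theta$, then every non-negative integer combination of $X$ is such a combination of at most $2D\log_2(4D\Theta)$ elements of $X$. Apply this to the types in a run, with $D=|A|+1+|S|^2$. Their sum is a combination of polynomially many types. The multiplicities are at most $\Theta$, since durations are positive.

The certificate lists these types, their multiplicities, and a certificate for each type. The verifier checks three conditions:

- The resulting multigraph on $S$ has an Euler trail from the first to the last state of the run.
- The total duration equals the elapsed time of the run.
- The start and end times of the run lie in the window of every node used.

These conditions depend only on the sum of the types, so they hold for the given route. Conversely, concatenating the pieces along an Euler trail gives a feasible run. Adding the arc counts of all parts verifies the profile. ∎

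**Proof of Lemma 4:** Fearnley and Jurdziński (2015, Corollary 10 of the arXiv version) prove the following problem PSPACE-complete. Given a digraph with binary weights in $[-B,B]$, decide whether a walk between two given vertices keeps its prefix sums in $[0,B]$ and has a given total weight. Their edges may also carry inequality tests. As they note, each test can be replaced by two edges of opposite weights.

Append an edge that subtracts the target weight, and put a loop of weight 0 at its head, which becomes the target. Let $V$ be the number of vertices. A shortest solution repeats no pair of a vertex and a prefix sum, so it can be padded to exactly $2V(B+1)$ edges.

To remove loops, take two copies of every vertex and let every edge switch copies. Attach $\alpha$ to the first copy of the start and $\omega$ to the first copy of the target. Set $m=2V(B+1)+2$. ∎

**Proof of Propositions 4 and 5:** Both instances of Table 2 satisfy (P1). The instance for $SP^{max}$ satisfies the first alternative of (P2), and the one for $SP_{min}$ satisfies the second. Property (P3) follows from $4\le\ell_i\le2H-4$ and $m\ge3$. By Lemmas 3 and 4, it remains to show that a positive prize is attainable exactly if the COUNTER instance has a solution.

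No node is both the first node of a handover and the last node of a handover. The nodes $s^+,\alpha^+,f^-,\omega^-$ belong to no handover. After each handover, exactly one request of each track is open. Thus the routes on admissible arcs are exactly the sequences

$$o,\ s^+,\ \alpha^+,\ \langle i_1,i_2\rangle,\ \langle e_1,e_2\rangle,\ \dots,\ \langle i_{h-1},i_h\rangle,\ \langle e_{h-1},e_h\rangle,\ f^-,\ \omega^-,\ \bar o,$$

where $s=i_1\to\dots\to i_h=f$ and $\alpha=e_1\to\dots\to e_h=\omega$. They respect the stated capacities. The lengths on the two tracks sum to $hH$ and $hH+W_h$.

Consider a feasible schedule. For $1\le q<h$, let $u_q$ and $v_q$ be the service times at the first nodes of the $q$th clock handover and the $q$th counter handover.

For $SP^{max}$, put $(u_0,v_0)=(\tau(s^+),\tau(\alpha^+))$ and $(u_h,v_h)=(\tau(f^-)-1,\tau(\omega^-)-1)$. The ride-time bounds give

$$u_q-u_{q-1}\le H,\qquad v_q-v_{q-1}\le\ell_{e_q}\qquad(1\le q\le h).\tag{3}$$

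The fixed times give $(u_0,v_0,u_h,v_h)=(0,1,mH,mH+1)$. Each track therefore has total length at least $mH$.

For $SP_{min}$, put $(u_0,v_0)=(\tau(s^+)-1,\tau(\alpha^+)-1)$ and $(u_h,v_h)=(\tau(f^-),\tau(\omega^-))$. The ride-time bounds give (3) with both inequalities reversed. The horizon gives $u_0\ge0$, $v_0\ge1$, $u_h\le mH$, and $v_h\le mH+1$. Each track therefore has total length at most $mH$.

In both instances, the total prize is consequently positive exactly if both tracks have total length $mH$. In that case, $h=m$, $W_m=W_{m-1}=0$, and all the inequalities above are tight. Hence

$$u_q=qH,\qquad v_q=qH+2+W_q\qquad(1\le q\le m-1).\tag{4}$$

The travel times require $v_q\ge u_q+2$ and $u_{q+1}\ge v_q+2$ for $1\le q\le m-2$. Since $H=B+4$, these conditions say that $0\le W_q\le B$. So $e_1,\dots,e_m$ solves COUNTER.

Conversely, given a solution, use the clock sequence $s,y,\bar y,\dots,f$ with $m$ terms. Take the times (4) and $(u_0,v_0,u_m,v_m)=(0,1,mH,mH+1)$. Serve the last node of each handover one time unit after its first node. All travel times and windows are respected, every ride meets its bound exactly, and the total prize is 1. ∎

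**Proof of Proposition 6:** Take an instance of COUNTER. Give the tail of $\alpha$ and the head of $\omega$ *level* 0, and give the other vertices distinct levels $1,\dots,M$. Put

$$\Delta=2M+2,\qquad \gamma=\Delta+M,\qquad H=\gamma(B+2),\qquad T=\Delta+(m-1)H.$$

Edge $e$ becomes a request of demand 2 from $(0,\text{level of its tail})$ to $(\Delta,\text{level of its head})$. A clock request $y$ of demand 1 goes from $(\Delta,0)$ to $(0,0)$. The capacity is 3, so at most one edge request and $y$ can be open together. The depots lie at $(-1,0)$ and $(\Delta+1,0)$. Arcs between nodes at the same point are omitted.

The horizon is $[-1,T+1]$. Node $\alpha^+$ must be served at time 0, node $\omega^-$ at time $T$, and every other request node within $[0,T]$. Thus $\alpha^+$ can only be the first request node of a route, and $\omega^-$ only the last. Set $\underline L_i=\ell_i-\Delta$, where

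$$\ell_y=H,\qquad \ell_\alpha=\Delta+\gamma,\qquad \ell_\omega=H-\gamma+\Delta,\qquad \ell_e=H+\gamma w_e\ \text{ otherwise}.$$

Let $\delta=1/(1+(T+2)\max_i\ell_i)$. The price $\pi_i$ is $\Delta+\delta\ell_i$ plus the second coordinates of $i^+$ and $i^-$. Requests $\alpha$ and $\omega$ receive an additional bonus $\beta$, and $\mu=2-2\beta-\delta(2T-1)$. A route has at most $T+2$ services. Choose $\beta$ larger than $2$ plus $T+2$ times the largest price without bonus. Then every route that misses $\alpha$ or $\omega$ has positive reduced cost.

Consider a route serving both. Divide its request nodes into *stays*, the maximal subsequences of consecutive nodes on the same vertical line. A stay contains at most one edge node and at most one clock node. The first stay is $\alpha^+$ alone, and the last is $\omega^-$ alone. Charge half the horizontal length $\Delta$ of each move between stays to each of its ends. This gives

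$$\tilde c_r=F+\delta(2T-1-\Lambda).$$

Here $\Lambda$ is the sum of $\ell_i$ over all services, so $\delta\Lambda<1$. The integer $F$ is the total vertical length of the moves between stays, plus $\Delta/2-l\ge1$ for each inner stay consisting of a single node at level $l$.

Negative reduced cost therefore requires $F=0$: every inner stay has two nodes, and every move between stays is horizontal. Starting from $\alpha^+$, this forces the sequence

$$e_1^+,\ y^+,\ e_1^-,\ e_2^+,\ y^-,\ y^+,\ e_2^-,\ \dots,\ e_h^+,\ y^-,\ e_h^-$$

for a walk $e_1=\alpha,\dots,e_h=\omega$. Every such sequence has $F=0$.

Let $u_1,\dots,u_{h-1}$ be the times of $y^+$, and let $v_q$ be the time of $e_q^+$. Put $u_h=T$ and $v_{h+1}=T+\Delta$. Then

$$u_1\ge\Delta,\qquad v_1=0,\qquad u_{q+1}-u_q\ge H,\qquad v_{q+1}-v_q\ge\ell_{e_q}.$$

Summing gives $\Lambda\le(T-\Delta)+(T+\Delta)=2T$. The reduced cost is thus negative exactly if all these inequalities are tight. Tightness implies $h=m$ and $W_m=0$, and it determines the schedule. In this schedule,

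$$v_{q+1}-u_q=\gamma(1+W_q),\qquad u_{q+1}-v_{q+1}=\gamma(B+1-W_q)\qquad(1\le q<m).$$

The only remaining constraints come from the vertical moves within stays. They require both differences to be at least $\Delta$ plus the level of the head of $e_q$. This number lies in $(0,\gamma]$, so they hold exactly if $0\le W_q\le B$. Conversely, every solution of COUNTER yields this tight schedule, which is then feasible. ∎

**Proof of Proposition 7:** With occupancy at most one, every ride is a single arc $(i^+,i^-)$. Allow on this arc the durations between $\max\{t_{i^+i^-},\underline L_i\}$ and $\overline L_i$, where $t_{i^+i^-}$ is its travel time. Delete the arc if there are none. On all other arcs, allow every duration that is at least the travel time. Apply Lemmas 1 and 2 to the digraph of pairs (node, set of open requests). ∎
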